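# THE TAIL OF THE CUTOFF FREQUENCY IN STABILIZED BANDWIDTH SELECTION

Claude

*Autonomous unpublished manuscript*

The bandwidth selectors of Chiu (1991a) discard the sample characteristic function beyond the first frequency Λ at which its squared modulus falls to $c/n$. It has been suggested that Λ has an exponential tail. For bounded densities and $c>1$, an exponential bound is confirmed up to frequencies of order $\sqrt n$, once the true characteristic function is negligible. At higher frequencies a different law holds. For bounded densities which are sufficiently smooth or have a nonnegative characteristic function, and under mild decay conditions, it is shown that
$$-\log P(\Lambda>T)\sim \sqrt n\,\{\log (T/\sqrt n)\}^{3/2}$$
when $T/\sqrt n$ grows faster than every power of $\log n$ and $\log T=n^{o(1)}$. The rate depends on neither the density nor $c$, and the source of the event is a single tight cluster of observations. For a fixed sample size $n>c$ and any bounded density, the tail has exact order $T^{-\kappa}$, where κ is the integer part of $(n+\sqrt{cn})/2$, provided this number is not an integer. The proof rests on a sharp bound for the minimum modulus of an exponential sum. The results are applied to the probability of extreme undersmoothing, and a comparison with cross-validation is made.

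*Key words and phrases.* Bandwidth selection, sample characteristic function, persistence probability, large deviations, exponential sums.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ with characteristic function φ, and consider the kernel estimate
$$\hat f_\beta(x)=(n\beta)^{-1}\sum_{j=1}^n w\{(x-X_j)/\beta\}.$$
The bandwidth β chosen by least squares cross-validation is highly variable and often too small. Chiu (1991a) traced the variation to the high frequencies of the sample characteristic function $\tilde\phi(\lambda)=n^{-1}\sum_j e^{i\lambda X_j}$. He removed them by cutting $\tilde\phi$ off at
$$\Lambda=\inf\{\lambda\ge0:|\tilde\phi(\lambda)|^2\le c/n\}.$$
When φ decays quickly and regularly, the resulting selectors have the relative rate $n^{-1/2}$ and the best possible variance [Fan and Marron (1992)]. For some other densities the method is inconsistent [Devroye (1994)].

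A late cut readmits the noise, so it is natural to ask how late the cut can come. Lemma 2 of Chiu (1991a) bounds Λ by a moment inequality. His Section 7 argues intuitively that the tail of Λ decreases exponentially once φ is negligible. A Gaussian approximation suggests the same answer. A real stationary Gaussian process with a finite positive spectral density at the origin stays above a level with exponentially small probability; see Feldheim, Feldheim and Mukherjee (2021) for the precise conditions.

The closest work on $\tilde\phi$ itself concerns the first zero of its real part [Welsh (1986), Heathcote and Hüsler (1990), Bräker and Hüsler (1991)]. Those papers treat computation and limit distributions. We know of no earlier determination of the tail of Λ.

This paper shows that the Gaussian answer breaks down just beyond the frequency $\sqrt n$, and finds what replaces it. Section 2 gives the exponential bound. Section 3 gives the exact logarithmic rate over a wide range of higher frequencies, under conditions on φ, and identifies the samples responsible. Section 4 gives the polynomial order of the tail for a fixed $n$ and a bounded density, apart from exceptional values of $c$. The bandwidth estimates are discussed in Section 5. The assumptions and proofs are collected in Section 6.

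## 2. The cutoff frequency

Throughout, $c>0$ is fixed and $n>\max(c,1)$. The kernel $w$ is a symmetric density with characteristic function $W$, and $R=\int w^2$ and $\mu=\int x^2w(x)\,dx$ are finite. For $c>1$, the plug-in estimate of Chiu (1991a) is
$$\hat\beta_P=\Big(\frac{R}{n\mu^2\hat G}\Big)^{1/5},\qquad \hat G=\frac1\pi\int_0^\Lambda\lambda^4\{|\tilde\phi(\lambda)|^2-n^{-1}\}\,d\lambda .$$
His stabilized estimate $\hat\beta_S$ minimizes
$$\frac{R}{n\beta}+\frac1\pi\int_0^\Lambda\{|\tilde\phi(\lambda)|^2-n^{-1}\}\{1-W(\beta\lambda)\}^2\,d\lambda. \tag{2.1}$$

If $\Lambda>T$, the average of $n|\tilde\phi|^2$ over $[T/2,T]$ exceeds $c$. Its expectation is near 1 when φ is negligible there, and a standard concentration inequality gives the following bound.

**THEOREM 1.** *Suppose $f$ is bounded and $c>1$. There is a $\gamma>0$, depending only on $c$ and $\sup f$, such that*
$$P(\Lambda>T)\le\exp\{-\gamma\min(T,\sqrt n)\}$$
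*whenever $\sqrt n\,|\phi(\lambda)|\le(\sqrt c-1)/2$ on $[T/2,T]$.*

## 3. The source of large values

Let $T=T_n$, and write
$$L=\log(T/\sqrt n),\qquad k=\sqrt{nL}.$$
We consider the range
$$L/\log\log n\to\infty,\qquad \log T=n^{o(1)}. \tag{3.1}$$
It includes $T=n^B$ for every $B>1/2$.

We first give the motivation. Suppose that $q$ observations fall in an interval much shorter than $1/T$. They contribute to $n\tilde\phi$ a term whose modulus stays near $q$ on $[0,T]$. For $q$ near $\sqrt n$, such a cluster has probability about $e^{-qL}$. The remaining observations cancel the term about $Te^{-q^2/n}$ times, and each cancellation can be prevented at a roughly constant cost in log probability. This second cost becomes affordable when $Te^{-q^2/n}$ falls to about $\sqrt n$, that is, when $q$ reaches $k$. Theorem 2 shows that no other mechanism does better.

**THEOREM 2.** *Suppose $c>0$ and* (3.1) *holds. Under Assumption* 1 *of Section* 6 [*$f$ bounded and $\phi(\lambda)=O(1/\lambda)$*],
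$$P(\Lambda>T)\le\exp\big[-\{1-o(1)\}\sqrt n\,L^{3/2}\big].$$
*If Assumption* 2 *also holds* [*φ nonnegative or $O(\lambda^{-10})$, with a tail condition on $f$*], *then*
$$-\log P(\Lambda>T)\sim\sqrt n\,L^{3/2}.$$

**THEOREM 3.** *Suppose $c>0$, and that* (3.1) *and Assumptions* 1 *and* 2 *hold. Let ν be the largest number of observations in an interval of length $2(\log T)^3/T$. Conditionally on $\Lambda>T$, the ratio $\nu/k$ converges to* 1 *in probability. The same holds for the largest number of observations in the union of two such intervals.*

REMARK 1. Since $T=\sqrt n\,e^L$, the rate $\sqrt nL^{3/2}$ is $o(T)$, so the tail is not exponential. Chiu's conclusion that the choice of $c$ matters little nevertheless persists, because $c$ does not enter the rate.

REMARK 2. A cluster whose size is a large multiple of $\sqrt n$ already raises the average of $n|\tilde\phi|^2$ above $c$. An argument based on that average therefore cannot give a rate beyond the order $\sqrt nL$. We must instead show that the rest of the sample cancels any cluster appreciably smaller than $k$, although it does so only on a very small fraction of the frequencies.

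REMARK 3. The cluster lifts $\sqrt n|\tilde\phi|$ to the height $\sqrt L$, far above the barrier $\sqrt c$. This resembles the entropic repulsion of Gaussian fields with a spectral singularity [Bolthausen, Deuschel and Zeitouni (1995), Feldheim, Feldheim and Muirhead (2026)]. Here the spectral density $f$ is bounded, and the sample creates the singularity.

## 4. The tail for a fixed sample size

For a fixed $n$, the event $\Lambda>T$ forces the observations to satisfy integer linear relations with errors $O(1/T)$. Each independent relation costs a factor $1/T$. Ties are only one kind of relation, and symmetric configurations or arithmetic progressions might conceivably do better. The next result shows that they do not.

**THEOREM 4.** *If $H$ is a linear subspace of $\mathbb R^n$ of dimension $d+1$, then*
$$\inf_{\theta\in H}\Big|\sum_{j=1}^ne^{i\theta_j}\Big|\le\max(0,n-2d).$$
*Consequently, if the differences of the real numbers $x_1,\dots,x_n$ span a space of dimension $d$ over the rationals, then $\inf_\lambda|\sum_je^{i\lambda x_j}|\le\max(0,n-2d)$.*

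Equality holds when $n-d$ of the $x_j$ are zero and the others are rationally independent.

**THEOREM 5.** *Suppose $f$ is bounded, $n>\max(c,1)$ is fixed and $(n+\sqrt{cn})/2$ is not an integer. Let*
$$\kappa=\lfloor(n+\sqrt{cn})/2\rfloor .$$
*There are positive constants γ and $C$ such that*
$$\gamma T^{-\kappa}\le P(\Lambda>T)\le CT^{-\kappa},\qquad T\ge1 .$$

REMARK 4. When $(n+\sqrt{cn})/2$ is an integer, the lower bound remains valid. Decreasing $c$ slightly gives the upper bound with $\kappa-1$ in place of κ. We do not settle this case.

REMARK 5. The cluster size $\sqrt{nL}$ of Theorem 3 formally reaches the order of κ when $L$ is of order $n$. We conjecture that Theorem 2 extends to $\log T=o(n)$, but our proof does not cover that range.

## 5. The bandwidth estimates

The tail of Λ determines the chance of extreme undersmoothing.

**COROLLARY 1.** *Suppose $c>1$, and that* (3.1) *and Assumption* 1 *hold. Then both $P(\hat\beta_P<1/T)$ and $P(\hat\beta_S<1/T)$ are at most $\exp[-\{1-o(1)\}\sqrt nL^{3/2}]$. If Assumption* 2 *also holds, then $-\log P(\hat\beta_P<1/T)\sim\sqrt nL^{3/2}$.*

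**COROLLARY 2.** *Under the conditions of Theorem* 5 *with $c>1$, the probability $P(\hat\beta_P<1/T)$ has exact order $T^{-\kappa}$ as $T\to\infty$, and $P(\hat\beta_S<1/T)=O(T^{-\kappa})$. For $p>0$, each of $E\Lambda^p$, $E\hat\beta_P^{-p}$ and $E\hat G^{p/5}$ is finite if and only if $p<\kappa$.*

For comparison, let $\hat\beta_{CV}$ be a global minimizer of
$$\mathrm{CV}(\beta)=\int\hat f_\beta^2-\frac{2}{n(n-1)\beta}\sum_{i\ne j}w\{(X_i-X_j)/\beta\}.$$
It is known that ties drive $\hat\beta_{CV}$ to zero [Silverman (1986), Chiu (1991b)]. The following is a quantitative form of that observation.

**PROPOSITION 1.** *For the Gaussian kernel and any density $f$, there is a $\gamma>0$ such that*
$$P(\hat\beta_{CV}<1/T)\ge\{\gamma/(nT)\}^{2\sqrt n},\qquad n\ge8,\quad T\ge1 .$$

Thus stabilization also improves the far tail. Under Assumption 1, at $T=n^B$ with $B>1/2$, it raises the rate from at most the order $\sqrt n\log n$ to at least the order $\sqrt n(\log n)^{3/2}$.

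For a fixed $n$, it raises the tail index of the reciprocal bandwidth from at most $2\sqrt n$ to at least κ. With $c=3$ and $n=25$, 100 and 400, we have $\kappa=16$, 58 and 217, against at most 10, 20 and 40 for cross-validation. Even so, at $n=25$ the estimate $\hat G$ has an infinite fourth moment for every bounded density.

## 6. Assumptions and proofs

**ASSUMPTION 1.** The density $f$ is bounded, and $\phi(\lambda)=O(1/\lambda)$ as $\lambda\to\infty$.

**ASSUMPTION 2.** One of the following holds.

(a) $P(|X_1|>x)=O(1/x)$, and there is an $x_0$ such that $e^{-i\lambda x_0}\phi(\lambda)\ge0$ for all λ.

(b) $EX_1^2<\infty$ and $\phi(\lambda)=O(\lambda^{-10})$.

Assumption 1 holds for every density of bounded variation. Assumption 2(a) covers the normal, Cauchy, Laplace and logistic densities. Assumption 2(b) covers all finite normal mixtures and allows φ to have zeros.

Below, $C$ and γ are positive constants which may change from line to line. They do not depend on $T$, and they depend on $n$ only in the proof of Theorem 5. The size or Lebesgue measure of a set is written $|\cdot|$. Put
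$$Z_B(\lambda)=\sum_{j\in B}e^{i\lambda X_j},\qquad Z=n\tilde\phi,\qquad \check g(x)=\int e^{i\lambda x}g(\lambda)\,d\lambda .$$
Then $\Lambda>T$ means that $|Z|^2>cn$ on $[0,T]$. By Plancherel's formula,
$$E|\check g(X_1)|^2\le2\pi(\sup f)\int|g|^2. \tag{6.1}$$

PROOF OF THEOREM 1. Let $\Sigma=\sup_h\sum_jh(X_j)$, taken over a countable class of centered functions bounded by $U$ and with variances at most $v$. Bousquet (2002) showed that
$$P(\Sigma\ge E\Sigma+y)\le\exp\{-y^2/(2nv+4U\,E\Sigma+2Uy/3)\}.$$
Let $I$ be an interval of length $t$. The norm $\|Z-n\phi\|_{L^2(I)}$ has this form, with $h=\operatorname{Re}\{\check g-E\check g(X_1)\}$ and $g$ in a countable dense subset of the unit ball of $L^2(I)$. Here $U=2\sqrt t$, $v=2\pi\sup f$ and $E\Sigma\le\sqrt{nt}$. Hence, for $x>0$,
$$P\{\|Z-n\phi\|_{L^2(I)}\ge(1+x)\sqrt{nt}\}\le\exp\Big\{-\frac{\gamma x^2t}{1+(1+x)t/\sqrt n}\Big\}. \tag{6.2}$$
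Take $I=[T/2,T]$ and $x=(\sqrt c-1)/2$. □

We now turn to Theorems 2 and 3. Assume (3.1) and Assumption 1, take $n$ large and write $\ell=\log T$. Then
$$L\le\ell,\qquad\log n\le2\ell,\qquad\ell=n^{o(1)},\qquad\log\ell=o(L).$$
Fix $0<\varepsilon<1/4$, and put
$$\eta=\ell^{-4},\qquad s=\lceil\sqrt n\,\ell^{-2}\rceil,\qquad N=\sqrt n\,e^{\varepsilon L/4}.$$
A *test function* is a complex function $g$ supported in $[0,T]$ with $\int|g|\le1$ and $|g|\le1/N$. A set of indices is *regular* if, for every test function $g$, fewer than $4s$ of its members satisfy $|\check g(X_j)|>\eta$.

Lemma 1 makes the sample regular by deleting a few observations. It combines the deletion idea of Janson and Ruciński (2004) with Maurey's method of approximation by random sampling [Pisier (1981); see also Croot and Sisask (2010)].

**LEMMA 1.** *With probability at least $1-\exp(-\gamma\sqrt n\,\ell L)$, there is a set $B$ of at most $\sqrt n\,\ell$ indices whose complement is regular.*

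PROOF. Let $q=\lceil\ell^{10}\rceil$ and $r=\lceil\eta s/10\rceil$. For a list $y\in\{1,\dots,n\}^q$, define
$$\psi_y(\lambda)=q^{-1}\sum_{j=1}^qe^{i\lambda X_{y_j}},\qquad V_y=\{\lambda\in[0,T]:|\psi_y(\lambda)|\ge3\eta/8\}.$$
If $|V_y|\ge\eta N/6$, put
$$g_y=\frac{1_{V_y}\,\overline{\psi_y}}{|V_y|\,|\psi_y|},\qquad H_y=\{x:|\check g_y(x)|>\eta/10\}.$$
Otherwise let $H_y$ be empty. By (6.1), $\int_{H_y}f\le C/(\eta^3N)$. A *packet* is a set of $r$ indices whose observations lie in a single $H_y$.

We claim that every set which is not regular contains a packet. Such a set has $4s$ members with $|\check g(X_j)|>\eta$ for some test function $g$. After multiplying $g$ by one of $\pm1,\pm i$, we find a subset $Y$ of size $s$ on which $\operatorname{Re}\check g(X_j)>\eta/\sqrt2$. Let $\psi=Z_Y/s$. Then $\int|g\psi|\ge\eta/\sqrt2$ and $|\psi|\le1$. So $|g|$ has integral at least $\eta/5$ over $\{\lambda\in[0,T]:|\psi|\ge\eta/2\}$, and this set has measure at least $\eta N/5$.

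Draw a list $y$ from $Y$ with replacement. By Hoeffding's inequality, at each λ the chance that $|\psi_y-\psi|>\eta/8$ is at most $4\exp(-q\eta^2/256)\le1/T$. Hence some list satisfies $|\psi_y-\psi|\le\eta/8$ on $[0,T]$ outside a set of measure at most 1. For this list, $|V_y|\ge\eta N/6$ and
$$s^{-1}\sum_{j\in Y}\operatorname{Re}\check g_y(X_j)=\operatorname{Re}\int g_y\psi\ge\eta/4-2/|V_y|\ge\eta/5 .$$
Since $|\check g_y|\le1$, at least $\eta s/10$ of these observations lie in $H_y$. This proves the claim.

Let $B$ be the union of a maximal family of disjoint packets. Its complement is regular. If $|B|>\sqrt n\,\ell$, there are $p=\lceil\sqrt n\,\ell/r\rceil$ lists whose sets $H_y$ together contain at least $pr$ observations. Since $q\log n=o(r)$, at least $pr/2$ of these observations appear in none of the lists. Condition on the listed observations and use
$$P\{\mathrm{Bin}(n,\theta)\ge u\}\le(en\theta/u)^u. \tag{6.3}$$
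Summing over the lists gives
$$P(|B|>\sqrt n\,\ell)\le n^{pq}\Big(\frac{Cn}{\eta^3Nr}\Big)^{pr/2}\le\big(C\ell^{18}e^{-\varepsilon L/4}\big)^{pr/2}.$$
The lemma follows from $pr\ge\sqrt n\,\ell$ and $\log\ell=o(L)$. □

The next lemma shows that a regular sample cancels any given function which is appreciably smaller than $k$.

**LEMMA 2.** *Let $n-\sqrt n\,\ell\le m\le n$, and let $V\subset[T/2,T]$ be a fixed set with $|V|\ge\varepsilon T/2$. Let $D$ be a fixed measurable function with $|D|^2\le(1-\varepsilon)k^2$ on $V$. Let $\mathcal E$ be the event that $\{1,\dots,m\}$ is regular and $|D+Z_{\{1,\dots,m\}}|^2>cn$ on $V$. Then $P(\mathcal E)\le\exp(-\gamma\sqrt n\,\ell^3)$, uniformly in $m$, $V$ and $D$.*

PROOF. Let $\sigma=cn/(2\ell)$. For $t=0,\dots,m$, put $\sigma_t=\sigma+m-t$ and
$$z_t=D+Z_{\{1,\dots,t\}},\qquad h_t(z)=\frac{\sigma}{\sigma_t}e^{-|z|^2/\sigma_t},\qquad M_t=\int_Vh_t\{z_t(\lambda)\}\,d\lambda .$$
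We have
$$M_0\ge\gamma T\ell^{-1}e^{-(1-\varepsilon)nL/m}=\sqrt n\,e^{\varepsilon L-o(L)},$$
so $M_0/N\to\infty$. On $\mathcal E$, $M_m\le Te^{-2\ell}<N$. Let τ be the first $t$ with $M_t<N$, or $m$ if there is none.

For $t<\tau$, let $V_t=\{\lambda\in V:|z_t|^2\le4\ell\sigma_t\}$. The rest of $V$ contributes at most $T^{-3}$ to $M_t$. On $V_t$, the function $\zeta=z_t/\sigma_t$ satisfies $|\zeta|\le a$, where $a=2\sqrt{\ell/\sigma}$ is a constant multiple of $\ell/\sqrt n$. Also $1/\sigma_t\le a^2$. Therefore, for $|\omega|=1$,
$$\frac{h_{t+1}(z_t+\omega)}{h_t(z_t)}=\exp\{-2\operatorname{Re}(\bar\zeta\omega)-|\zeta|^2+O(a^3)\}=1-2\operatorname{Re}(\bar\zeta\omega)+\operatorname{Re}(\bar\zeta^2\omega^2)+O(a^3).$$
Define
$$g_t=1_{V_t}h_t(z_t)\bar\zeta/(aM_t),\qquad g_t^*=g_t\bar\zeta/a,$$
and let both vanish for $t\ge\tau$. They are test functions supported in $[T/2,T]$ and determined by $X_1,\dots,X_t$. Integrating over $V_t$ gives, for $t<\tau$,
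$$M_{t+1}/M_t\ge1-2a\operatorname{Re}\check g_t(X_{t+1})+a^2\operatorname{Re}\check g_t^*(2X_{t+1})-Ca^3 .$$

Call step $t$ *bad* if $|\check g_t(X_{t+1})|>\eta$, and let $K$ be the number of bad steps. Put
$$\xi_t=-2a\operatorname{Re}\check g_t(X_{t+1})\,1\{t\text{ is not bad}\}+a^2\operatorname{Re}\check g^*_t(2X_{t+1}).$$
We have $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $n(a^2\eta^2+a^3)\to0$. Hence
$$\log(M_\tau/M_0)\ge\sum_{t<m}\xi_t-CaK-o(1). \tag{6.4}$$

We bound $K$ by exchangeability. The event $\mathcal E$ depends only on the order statistics of $X_1,\dots,X_m$. Given these and $X_1,\dots,X_t$, the observation $X_{t+1}$ is uniform on the $m-t$ remaining values. On $\mathcal E$, fewer than $4s$ of those values make the step bad. So on $\mathcal E$ the mean of $K$ given the order statistics is at most $4s(1+\log m)$. By Markov's inequality,
$$P(\mathcal E)\le2P\{\mathcal E,\ K\le8s(1+\log m)\}.$$
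On the last event $aK=O(1)$, while $\log(M_\tau/M_0)\le\log(N/M_0)\to-\infty$. By (6.4), it is enough to bound $P(\sum\xi_t\le-2)$.

Now condition only on $X_1,\dots,X_t$, and write $E_t$ for this expectation. By Assumption 1, $|E_t\check g_t(X_{t+1})|=|\int g_t\phi|\le C/T$. By (6.1), $E_t|\check g_t(X_{t+1})|^2\le C/N$. The same bounds hold for $\check g^*_t(2X_{t+1})$. It follows that
$$|\xi_t|\le3a\eta,\qquad E_t\xi_t^2\le Ca^2/N,\qquad\sum_t|E_t\xi_t|\le Cna\Big(\frac1T+\frac1{N\eta}\Big)=o(1).$$
A sum of martingale differences bounded by $U$, with total conditional variance at most $v$, is at most $-1$ with probability at most $\exp\{-1/(2v+2U/3)\}$ [Freedman (1975)]. Here $U=6a\eta$ and $v=C\ell^2/N$. Both are $O(n^{-1/2}\ell^{-3})$, which finishes the proof. □

PROOF OF THE UPPER BOUND IN THEOREM 2. Suppose $\Lambda>T$, and let $B$ be as in Lemma 1. If
$$\frac2T\int_{T/2}^T|Z_B|^2\,d\lambda\ge(1-\varepsilon)^2k^2 \tag{6.5}$$
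fails, then $|Z_B|^2\le(1-\varepsilon)k^2$ on a subset of $[T/2,T]$ of measure at least $\varepsilon T/2$. For each fixed $B$, condition on its observations and apply Lemma 2 to the others with $D=Z_B$. There are at most $\exp(3\sqrt n\,\ell^2)$ choices of $B$. Thus, outside an event of probability at most $\exp(-\gamma\sqrt n\,\ell L)$, the event $\Lambda>T$ implies (6.5) for some $B$ with $|B|\le\sqrt n\,\ell$.

Let $\delta=\ell^3/T$. Recall that ν is the largest number of observations in an interval of length $2\delta$. Let $\nu'$ be the largest number within distance $2\delta$ of a set of at most $\ell^2$ observations, so that $\nu\le\nu'$. For $i\in B$, let $\nu_i$ count the $j\in B$ with $|X_i-X_j|\le\delta$. The left side of (6.5) is at most
$$\sum_{i,j\in B}\min\Big(1,\frac4{T|X_i-X_j|}\Big)\le\sum_{i\in B}\nu_i+\frac{4n}\ell .$$

The indices with $\nu_i\le\sqrt n/\ell$ contribute at most $n=o(k^2)$. Among the other indices, choose a maximal set whose observations are more than $2\delta$ apart. Their δ-neighborhoods are disjoint, so this set has at most $\ell^2$ members. By maximality, at most $\nu'$ indices have $\nu_i>\sqrt n/\ell$, and each contributes at most ν. We conclude that
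$$P\{\Lambda>T,\ \nu\nu'<(1-3\varepsilon)k^2\}\le\exp(-\gamma\sqrt n\,\ell L). \tag{6.6}$$

For fixed $u>0$, conditioning on the centers and using (6.3) gives
$$P(\nu'\ge uk)\le(n+1)^{\ell^2}\Big(\frac{Cn\ell^2\delta}{uk-\ell^2}\Big)^{uk-\ell^2}=\exp[-\{u+o(1)\}kL]. \tag{6.7}$$
Note that $kL=\sqrt nL^{3/2}=o(\sqrt n\,\ell L)$. Take $u=\sqrt{1-3\varepsilon}$ and let $\varepsilon\to0$. □

Two more lemmas are needed for the lower bound.

**LEMMA 3.** *Let $Y(\lambda)=\sum_{j\le q}(e^{i\lambda U_j}-Ee^{i\lambda U_j})$, where $1\le q\le n$ and the $U_j$ are independent with $P(|U_j|>x)\le C_0/x$. With probability tending to* 1, *uniformly over such distributions,*
$$|Y(\lambda)|\le C\sqrt{q\ell}\quad\text{and}\quad|Y(\lambda)-Y(\lambda')|\le\sqrt n$$
*for all $\lambda,\lambda'\in[0,T]$ with $|\lambda-\lambda'|\le\ell^{-2}$.*

PROOF. With probability $1-O(1/n)$, all $|U_j|\le n^2$. Then $Y$ changes by $O(1)$ over a distance $n^{-3}$, so it suffices to consider a grid of at most $T^8$ points. Hoeffding's inequality gives the first bound.

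For the second, $E|e^{ihU_j}-1|^2\le E\min(4,h^2U_j^2)\le C|h|$. By Bernstein's inequality, an increment over a distance at most $2\ell^{-2}$ exceeds $\sqrt n/2$ in modulus with probability at most $4e^{-\gamma\ell^2}$. Sum over the pairs of grid points. □

Under Assumption 2(b), $Z$ must also be kept away from zero at the low frequencies, where φ is not negligible. Put
$$T_0=n^{0.05},\qquad A=n^{0.72},\qquad\rho=\sqrt n\,\ell .$$
Let $u_h$ be the triangular density on $[-h,h]$. Its characteristic function is $\Delta(h\lambda)$, where $\Delta(y)=4y^{-2}\sin^2(y/2)\ge\max(0,1-y^2/12)$.

**LEMMA 4.** *If $EX_1^2<\infty$, there is a point $v\in[A,2A]\times[0,A]$ for which*
$$F_v(\lambda)=n\phi(\lambda)+(v_1+v_2e^{i\lambda/T_0})\Delta(\lambda/T_0)$$
*satisfies $|F_v|>\rho$ on $[0,T_0]$.*

PROOF. Choose $\lambda_0>0$ with $|\phi|\ge1/2$ on $[0,\lambda_0]$. On this interval $|F_v|>2\rho$. So if $|F_v|\le\rho$ somewhere in $[0,T_0]$, then
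$$I(v)=\int_{\lambda_0}^{T_0}|F_v'|\,1\{|F_v|\le2\rho\}\,d\lambda\ge\rho .$$

Let $v$ be uniform on the rectangle. For $\lambda\le T_0$, the affine map $v\mapsto F_v(\lambda)$ has Jacobian at least $\lambda/(2T_0)$. Also $|F_v|\le2\rho$ requires $n|\phi|<4A$. Hence
$$EI(v)\le\frac{C\rho^2T_0}{A^2}\int_{\lambda_0}^{T_0}\lambda^{-1}(n|\phi'|+A)\,1\{n|\phi|<4A\}\,d\lambda .$$

Let $y$ be the real or imaginary part of $n\phi$, and let χ be truncation to $[-4A,4A]$. Both $y'$ and $y''$ are $O(n)$, so
$$\int_{\lambda_0}^{T_0}y'^2\,1\{|y|<4A\}=\big[y'\chi(y)\big]_{\lambda_0}^{T_0}-\int_{\lambda_0}^{T_0}y''\chi(y)\le CnAT_0 .$$
The Cauchy–Schwarz inequality now gives
$$EI(v)\le C\rho^2T_0^{3/2}n^{1/2}A^{-3/2}=C\rho\,\ell\,n^{-0.005}<\rho .$$
Some $v$ therefore has $I(v)<\rho$. □

PROOF OF THE LOWER BOUND IN THEOREM 2. In both cases of Assumption 2, φ is integrable and $f$ is continuous. In case (a), this is the standard fact that a nonnegative characteristic function of a bounded density is integrable. A shift of the data does not change Λ. We may thus suppose that $f\ge\gamma$ on $[-b,b]$ for some $0<b\le1$, and that $\phi\ge0$ in case (a).

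We construct a law $Q$ for the sample in two stages. The first plants a cluster, and the second repairs the cancellations. Let $m=\lceil n/\ell\rceil$, $k'=(1+3\varepsilon)k$ and $\alpha=k'/(n-m)$. Draw the first $n-m$ observations independently from
$$f_1=(1-\alpha)f+\alpha u_{1/(T\ell)} .$$
Outside the support of $u_{1/(T\ell)}$, we have $f_1\le f$. On that support, which has $f_1$-probability $\alpha\{1+o(1)\}$, we have $f_1/f\le1+C\alpha T\ell$. So this stage has Kullback–Leibler divergence at most $\{1+o(1)\}k'L$.

Let $Y_1$ be the centered exponential sum of these observations. Let $J$ be the set of integers $j\in[0,T]$ such that $\operatorname{Re}Y_1<-(1+2\varepsilon)k$ somewhere on $[j,j+1]\cap[0,T]$. For $\lambda\ge\ell$, the variance of $\cos\lambda X_1$ under $f_1$ is at most $1/2+o(1)$. Bernstein's inequality then gives
$$Q\{\operatorname{Re}Y_1(\lambda)<-(1+\varepsilon)k\}\le e^{-(1+\varepsilon)L}.$$
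The expected number of points of $\ell^{-2}\mathbb Z\cap[0,T]$ at which this event occurs is therefore $O(\ell^3+\ell^2\sqrt n\,e^{-\varepsilon L})$. By Lemma 3 and Markov's inequality, $|J|\le\sqrt n\,\ell^{-5}$ with probability tending to 1. When this bound fails, replace $J$ by the empty set.

Define $p=p_1+p_2$ by
$$mp_1(x)=v_1u_{1/T_0}(x)+v_2u_{1/T_0}(x-1/T_0),$$
$$mp_2(x)=2C_1\sqrt{n\ell}\;u_b(x)\sum_{j\in J}\cos jx .$$
Here $v$ is given by Lemma 4 in case (b), and $v=0$ in case (a). Since $v_1\ge v_2\ge0$, we have $\operatorname{Re}\check p_1\ge0$. Also
$$m\check p_2(\lambda)=C_1\sqrt{n\ell}\sum_{j\in J}\big[\Delta\{b(\lambda-j)\}+\Delta\{b(\lambda+j)\}\big].$$
This function is nonnegative and $O(\sqrt{n\ell})$. It exceeds $C_1\sqrt{n\ell}/2$ on $[j,j+1]$ for $j\in J$. By Lemma 3, we can fix $C_1$ so that, with probability tending to 1,
$$m\check p_2+\operatorname{Re}Y_1\ge-(1+2\varepsilon)k\quad\text{on }[0,T]. \tag{6.8}$$

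Given the first stage, draw the last $m$ observations independently from $f_2=(1-\int p)f+p$. This is a density, because $p_1\ge0$, $p$ is supported in $[-b,b]$, and both $\sup|p_2|$ and $\int p$ tend to zero. The divergence of this stage is at most its chi-squared bound. By orthogonality of the cosines, that bound is at most
$$m\int p^2/f\le C(A^2T_0+n\ell|J|)/m=o(\sqrt n).$$

Let $Y_2$ be the conditionally centered sum of the second stage. Then
$$Z=n'\phi+k'\Delta\{\lambda/(T\ell)\}+m\check p_1+m\check p_2+Y_1+Y_2,$$
where $n'=n-k'-m\int p=n-O(A)$. With probability tending to 1, (6.8) holds and, by Lemma 3, $|Y_1|\le C\sqrt{n\ell}$ and $|Y_2|\le C\sqrt n$ on $[0,T]$. We work on this event.

We have $n'\operatorname{Re}\phi\ge-C\sqrt n$ on $[0,T]$ in case (a), and on $[T_0,T]$ in case (b). On these intervals,
$$\operatorname{Re}Z\ge k'(1-\ell^{-2})-(1+2\varepsilon)k-C\sqrt n>\sqrt{cn}.$$
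On $[0,T_0]$ in case (b), we have $n|\phi|\le|F_v|+3A$ and $|F_v|>\rho$. Hence
$$|Z-F_v|\le CA|\phi|+C\sqrt{n\ell}=o(|F_v|),$$
and again $|Z|>\sqrt{cn}$. Thus $Q(\Lambda>T)\to1$.

By the chain rule, the divergence of $Q$ from $P$ is at most $\{1+3\varepsilon+o(1)\}kL$. For any event $\mathcal E$, it is at least $-Q(\mathcal E)\log P(\mathcal E)-\log2$. Take $\mathcal E=\{\Lambda>T\}$ and let $\varepsilon\to0$. □

PROOF OF THEOREM 3. Combine (6.6) and (6.7) with the lower bound just proved. With conditional probability tending to 1,
$$\nu\nu'\ge(1-3\varepsilon)k^2\quad\text{and}\quad\nu\le\nu'\le(1+\varepsilon)k.$$
Hence $\nu/k$ and $\nu'/k$ both tend to 1. The count for two intervals lies between ν and $\nu'$. □

The next proof uses conformal maps of the disc in a degree argument, in the manner of Hersch (1970).

PROOF OF THEOREM 4. Let $m=d+1$. After relabeling, the first $m$ coordinates parametrize $H$. The sum is then $\sum_{j\le m}e^{i\theta_j}+\Psi(\theta_1,\dots,\theta_m)$, where Ψ is continuous on $\mathbb R^m$ and $|\Psi|\le n-m$. The case $m=1$ is trivial. For $m=2$, take $\theta_2=\theta_1+\pi$.

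Let $m\ge3$, and let $\omega_1,\dots,\omega_m$ be the $m$th roots of unity. For complex $a$ with $|a|<1$, the numbers
$$z_j(a)=(\omega_j+a)/(1+\bar a\omega_j)$$
have modulus 1. The disc is simply connected, so $z_j(a)=e^{i\theta_j(a)}$ for continuous real functions $\theta_j$. With $\alpha=a/|a|$,
$$|z_j(a)-\alpha|=(1-|a|)\,|\omega_j-\alpha|/|\omega_j+a| .$$
The denominator is at least $\sin(\pi/m)$ for all $j$ with at most one exception. Given $0<\varepsilon<1/2$, there is therefore a circle $|a|=r<1$ on which
$$\operatorname{Re}\Big\{\bar\alpha\sum_{j\le m}z_j(a)\Big\}\ge m-2-\varepsilon .$$

Let $t$ be the largest number in $[0,1]$ with $t(n-m)\le m-2-2\varepsilon$. The function $\Phi(a)=\sum_jz_j(a)+t\Psi\{\theta(a)\}$ satisfies $\operatorname{Re}(\bar\alpha\Phi)>0$ on the circle. It thus has winding number 1 and vanishes somewhere inside. At that point the full sum equals $(1-t)\Psi$, whose modulus is at most $\max(0,n-2m+2+2\varepsilon)$. Letting $\varepsilon\to0$ proves the first assertion.

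By Kronecker's theorem, the points $(\lambda x_j+\theta)_{j\le n}$, with λ and θ real, are dense modulo $2\pi$ in a subtorus of dimension $d+1$. This gives the second assertion. □

The compactness argument below is a qualitative form of Kronecker's theorem; compare Lemma 4.4 of Giri and Kravitz (2023).

**LEMMA 5.** *Under the conditions of Theorem* 5, *there is a constant $M$ with the following property. If $x\in\mathbb R^n$ and $|\sum_je^{i\lambda x_j}|\ge\sqrt{cn}$ for $|\lambda|\le1$, then there are κ linearly independent vectors $a\in\mathbb Z^n$ with $\|a\|\le M$ and $|a\cdot x|\le M$.*

PROOF. Otherwise choose a counterexample $x^{(M)}$ for each integer $M$. Pass to a subsequence along which $a\cdot x^{(M)}$ converges in $[-\infty,\infty]$ for every $a\in\mathbb Z^n$. The vectors with a finite limit form a lattice $\mathcal L$ of rank at most $\kappa-1$, which contains every integer point of its real span. The projections of $x^{(M)}$ on that span converge to some vector ξ. Let $H$ be the orthogonal complement of $\mathcal L$.

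Let $U$ be uniform on $[-1,1]$. The Fourier coefficient at $a$ of the law of $Ux^{(M)}$ modulo $2\pi$ converges to $Ee^{iUa\cdot\xi}$ if $a\in\mathcal L$, and to zero otherwise. So the laws converge to that of $U\xi+\Theta$, where Θ is independent of $U$ and uniform on the subtorus $H$ modulo $2\pi$.

Each of these laws is carried by the closed set $\{\theta:|\sum e^{i\theta_j}|\ge\sqrt{cn}\}$. The same is true of the limit, whose support contains the subtorus. But $\dim H\ge n-\kappa+1$, so Theorem 4 gives
$$\sqrt{cn}\le\max(0,2\kappa-n)<\sqrt{cn},$$
a contradiction. □

We also need an elementary bound. For any density and $0<\delta\le1$,
$$P(X_1,\dots,X_q\text{ lie in a common interval of length }\delta)\ge\tfrac12(\gamma\delta)^{q-1}, \tag{6.9}$$
where γ depends only on $f$. To see this, cover an interval of probability at least $1/2$ by at most $C/\delta$ disjoint intervals of length δ, and apply Jensen's inequality.

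PROOF OF THEOREM 5. Since $|Z|$ is even, $\Lambda>T$ implies the hypothesis of Lemma 5 for $x=(TX_1,\dots,TX_n)$. There are finitely many choices for the κ vectors. For each choice, select κ coordinates with a nonsingular minor and condition on the other observations. The selected observations must then lie in a set of volume at most $(2M/T)^\kappa$. Since $f$ is bounded, the upper bound follows.

If $\kappa+1$ observations lie in an interval of length $\varepsilon/T$, then on $[0,T]$
$$|Z|\ge(\kappa+1)(1-\varepsilon)-(n-\kappa-1).$$
This exceeds $\sqrt{cn}$ for small ε, and (6.9) gives the lower bound. □

PROOF OF COROLLARIES 1 AND 2. On $[0,\Lambda]$ we have $(c-1)/n\le|\tilde\phi|^2-1/n\le1$. Hence
$$\gamma n^{-1/5}/\Lambda\le\hat\beta_P\le C/\Lambda. \tag{6.10}$$
Since $0\le1-W(y)\le\mu y^2/2$, the criterion (2.1) lies between $R/(n\beta)$ and $R/(n\beta)+\mu^2\beta^4\hat G/4$. The upper expression equals $5R/(4n\hat\beta_P)$ at $\beta=\hat\beta_P$, so $\hat\beta_S\ge4\hat\beta_P/5$. Corollary 2 now follows from Theorem 5. The lower bound on the probability in Corollary 1 follows from (6.10) and Theorem 2.

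For the upper bound, let $T'=Te^{-\varepsilon L}$. Theorem 2 gives
$$P(\Lambda>T')\le\exp[-\{(1-\varepsilon)^{3/2}-o(1)\}kL].$$
If $\Lambda\le T'$ and $\hat\beta_P<5/(4T)$, then $\int_0^{T'}\lambda^4|Z|^2\ge\gamma nT^5$. By Assumption 1, $\int_0^{T'}\lambda^4|n\phi|^2=O(n^2T^3)=o(nT^5)$. It follows that
$$\|Z-n\phi\|^2_{L^2[0,T']}\ge\gamma nT'e^{5\varepsilon L}.$$
By (6.2), this has probability at most $\exp(-\gamma\sqrt n\,e^{5\varepsilon L/2})$, which is negligible. Let $\varepsilon\to0$. □

PROOF OF PROPOSITION 1. For the Gaussian kernel, $0\le W\le1$ and $w(0)=\sqrt2R$. Parseval's formula gives the upper bound in
$$-\frac{2\sqrt2R}{\beta}\le\mathrm{CV}(\beta)\le-\int\hat f_\beta^2+\frac{2\sqrt2R}{(n-1)\beta},$$
and the lower bound follows from $w\le w(0)$.

Let $\beta=1/(6nT)$, and suppose that $\lceil2\sqrt n\rceil$ observations lie in an interval of length $\beta/2$. Since $(w*w)(x)=Re^{-x^2/4}$, we have $\int\hat f_\beta^2\ge4e^{-1/16}R/(n\beta)$. For $n\ge8$ this gives $\mathrm{CV}(\beta)\le-R/(2n\beta)$. The lower bound on CV then forces $\hat\beta_{CV}\le4\sqrt2\,n\beta<1/T$. Apply (6.9). □

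## REFERENCES

BOLTHAUSEN, E., DEUSCHEL, J.-D. and ZEITOUNI, O. (1995). Entropic repulsion of the lattice free field. *Comm. Math. Phys.* **170** 417–443.

BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

BRÄKER, H. U. and HÜSLER, J. (1991). On the first zero of an empirical characteristic function. *J. Appl. Probab.* **28** 593–601.

CHIU, S.-T. (1991a). Bandwidth selection for kernel density estimation. *Ann. Statist.* **19** 1883–1905.

CHIU, S.-T. (1991b). The effect of discretization error on bandwidth selection for kernel density estimation. *Biometrika* **78** 436–441.

CROOT, E. and SISASK, O. (2010). A probabilistic technique for finding almost-periods of convolutions. *Geom. Funct. Anal.* **20** 1367–1396.

DEVROYE, L. (1994). On the non-consistency of an estimate of Chiu. *Statist. Probab. Lett.* **20** 183–188.

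FAN, J. and MARRON, J. S. (1992). Best possible constant for bandwidth selection. *Ann. Statist.* **20** 2057–2070.

FELDHEIM, N., FELDHEIM, O. and MUIRHEAD, S. (2026). Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin. arXiv:2605.20587.

FELDHEIM, N., FELDHEIM, O. and MUKHERJEE, S. (2021). Persistence and ball exponents for Gaussian stationary processes. arXiv:2112.04820.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3** 100–118.

GIRI, V. and KRAVITZ, N. (2023). The structure of Lonely Runner spectra. arXiv:2304.01462.

HEATHCOTE, C. R. and HÜSLER, J. (1990). The first zero of an empirical characteristic function. *Stochastic Process. Appl.* **35** 347–360.

HERSCH, J. (1970). Quatre propriétés isopérimétriques de membranes sphériques homogènes. *C. R. Acad. Sci. Paris Sér. A* **270** 1645–1648.

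JANSON, S. and RUCIŃSKI, A. (2004). The deletion method for upper tail estimates. *Combinatorica* **24** 615–640.

PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, Palaiseau.

SILVERMAN, B. W. (1986). *Density Estimation for Statistics and Data Analysis*. Chapman and Hall, London.

WELSH, A. H. (1986). Implementing empirical characteristic function procedures. *Statist. Probab. Lett.* **4** 65–67.
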